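# Fixed-time Synchronization of Networked Uncertain Euler-Lagrange Systems by Hybrid Position Feedback with Continuous Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that uncertain, fully actuated Euler-Lagrange agents can be synchronized exactly with a linear leader, from every initial state and within an assigned time, without measuring any velocity. The graph is fixed, directed and rooted at the leader. The leader's model is known, while each agent knows only bounds on its own dynamics. If bounds on derivatives of the model are also known, the torque can be made continuous, or differentiable to a corresponding order. The controller is time-invariant, finite-dimensional and hybrid. When the bounds do not depend on the position, sufficiently small position noise causes at most a proportional position error. These results follow from a global fixed-time output feedback theorem for systems of relative degree $r$ without zero dynamics. Their input matrix is unknown and positive definite, and their drift may grow like the power $r/j$ of the $j$-th output derivative. For two or more outputs, this growth is shown to be the exact limit for locally bounded output feedback.

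## I. Introduction

A fixed-time controller reaches its target exactly, before a deadline that is valid for all initial states [2]. Dong and Chen [1] achieved this for uncertain Euler-Lagrange agents that follow a dynamic leader over a directed graph. They combined a distributed observer with a robust local law, and an observer of the same form has since been used for linear agents under denial-of-service attacks [3]. Their local law needs the exact joint velocities, and its torque is discontinuous. A manipulator typically has position encoders and cannot deliver such a torque. It is therefore natural to ask whether a global deadline is possible without these two requirements.

Each requirement has been studied on its own. Continuous finite-time laws were obtained in [4] from a sliding variable that contains the acceleration, and in [5] for adaptive set-point control. Global tracking by position feedback was obtained in [6], [7] for known models and in [8] for linearly parameterized ones, in all cases with asymptotic convergence. Recent velocity-free designs give finite-time convergence to a constant configuration [9], or keep the error of an uncertain system inside a prescribed envelope [10], [11]. We know of no global fixed-time tracking result by position feedback for the uncertainty class of [1], even with one agent and discontinuous torque.

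The obstacle is the Coriolis force, which is unknown and quadratic in the unmeasured velocity. Exact differentiators need a bound on the highest derivative, either constant [12], [13] or supplied by a norm observer [14]. Here such a bound depends on the very velocity that is to be estimated. For relative degree $r$, homogeneous output feedback tolerates powers of the $j$-th output derivative that are strictly below $r/j$ [15]. For $r=2$, powers above two can make global output feedback impossible [16]. Mechanical systems lie exactly on the boundary, and they stay on it when integrators are added to smooth the torque.

This paper solves the boundary case for every $r\ge2$ by a hybrid controller that uses known bounds on the plant (Theorem IV.1). With $r=2$, this gives the synchronization result of [1] without velocities and with no further hypothesis. With $r\geq3$ and bounds on $r-2$ derivatives of the model, the torque is also of class $C^{r-3}$ (Theorem IV.2). The inertia matrix may have any condition number, and the bounds may grow with the position. Neither passivity nor a linear parameterization is used. With a common clock, an observable leader and a known graph spectrum, communication can be dropped too (Corollary IV.1). Section V shows that, for two or more outputs, no locally bounded controller tolerates faster growth. It also shows that ordinary dynamic controllers without resets cannot work under the bounds of [1] alone.

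Several ingredients are known. The local loop combines Levant's differentiator and homogeneity argument [12], [19] with Korobov's controllability function [17], [18]. Switching a gain when a monitor fires goes back at least to [20], [21], and a small output error served as a certificate of convergence in [22]. The new step is to use a Nagumo-type estimate to make such switching global and uniform in time. When the gain is too low for the unknown speed, a position monitor fires before the speed can escape. Each unsuccessful attempt lasts at most the reciprocal of the gain. The number of attempts depends on the initial state, but their durations are dominated by one geometric series.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm. The maps $\operatorname{sig}^a(x)=|x|^a\operatorname{sign}(x)$ and $\operatorname{Sgn}(x)$ act entrywise, where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. We write $\operatorname{unit}(x)=x/\|x\|$ for $x\ne0$, and $\operatorname{unit}(0)$ is the closed unit ball. Solutions are understood in the sense of differential inclusions [25], and all assertions concern every maximal solution. When an $r$-th derivative appears, the lower ones are absolutely continuous, and relations involving it hold almost everywhere.

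## II. Problem Formulation

Consider $N$ followers
$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+d_i(t),\qquad i=1,\dots,N, \tag{1}
$$
with positions $q_i\in\mathbb R^m$, torques $\tau_i$ and disturbances $d_i$. The functions $M_i=M_i^T$, $C_i$, $G_i$ and $d_i$ are continuous and unknown. The leader, agent 0, is
$$
\dot\eta_0=S\eta_0,\qquad q_0=E\eta_0,\qquad \eta_0\in\mathbb R^n, \tag{2}
$$
where $S$ and $E$ are arbitrary known matrices. A digraph $\mathcal G$ on $\{0,\dots,N\}$ has weights $a_{ij}>0$ if agent $i$ receives from agent $j\neq i$, and $a_{ij}=0$ otherwise. Let $H=[h_{ij}]_{i,j=1}^N$, with $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$.

Fix an integer $r\ge2$ and generate the torque by
$$
\tau_i^{(r-2)}=u_i . \tag{3}
$$
The input $u_i$ will be locally bounded, and the integrators in (3) will never be reset. For $r\ge3$, the torque is therefore of class $C^{r-3}$, and $\tau_i^{(r-3)}$ is locally Lipschitz.

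**Fixed-time synchronization by position feedback:** Design for each follower a controller, containing an estimate $\eta_i$ of $\eta_0$, whose only inputs are $q_i$ and $\sum_{j=0}^Na_{ij}(\eta_i-\eta_j)$. There must be a constant $T^*$ such that, for all initial states of the plants, the leader and the controllers, every solution exists on $[0,\infty)$ and satisfies
$$
q_i(t)=q_0(t),\quad \dot q_i(t)=\dot q_0(t),\quad \eta_i(t)=\eta_0(t),\qquad t\ge T^* . \tag{4}
$$
The synchronized motion must also be Lyapunov stable.

**Remark II.1.** The controller may reset its own states, finitely often on bounded intervals. Since the torque is a state when $r\ge3$, stability refers to the first $r-1$ derivatives of $q_i-q_0$ as well as to the position and controller errors. Theorem IV.1(ii) gives the precise statement.

**Assumption II.1.** Every follower can be reached from node 0 along a directed path.

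**Assumption II.2.** Agent $i$ knows a nondecreasing function $\beta_i:[0,\infty)\to[1,\infty)$ such that, with $\beta=\beta_i(\|q\|)$,
$$
\beta^{-1}I_m\le M_i(q)\le\beta I_m,\quad \|C_i(q,v)\|\le\beta\|v\|,\quad \|G_i(q)\|\le\beta,\quad \|d_i(t)\|\le\beta .
$$
If $r\ge3$, then in addition $C_i(q,v)=\sum_{l=1}^m v_lC_{il}(q)$. In that case the entries of $M_i$, $C_{il}$, $G_i$ and $d_i$ are of class $C^{r-2}$, and their derivatives of order at most $r-2$ are bounded by $\beta$.

**Remark II.2.** For $r=2$, constant $\beta_i$ and $d_i=0$, these are the assumptions of [1].

We will use three known facts. The first concerns the distributed observer
$$
\dot\eta_i=S\eta_i-c_1y_i-c_2\operatorname{sig}^a(y_i)-c_3\operatorname{sig}^b(y_i),\qquad y_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j). \tag{5}
$$

**Lemma II.1** ([1, Lemma III.1 and its proof]). Under Assumption II.1, there is a positive diagonal $D$ with $H^TD+DH\ge2I_N$. Let $0<a<1$, $b>1/a$, $c_1>\|D\otimes S\|$ and $c_2,c_3>0$. Then the system of errors $\eta_i-\eta_0$ is Lyapunov stable at zero. All its solutions vanish after a time $T_1$ that is independent of the initial state.

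The bound for $T_1$ in [1] does not increase when $S$ is scaled down. By a change of time scale, $T_1$ can thus be made arbitrarily small by multiplying $c_1,c_2,c_3$ by a common factor.

The second fact concerns the differentiator $z'\in\mathcal D(z,Y)$, with state $z=(z_0,\dots,z_{r-1})\in\mathbb R^{rm}$, given by
$$
\begin{aligned}
z_j'&=z_{j+1}-\lambda_j\operatorname{sig}^{(r-1-j)/r}(z_0-Y),\qquad 0\le j\le r-2,\\
z_{r-1}'&\in-\lambda_{r-1}\operatorname{Sgn}(z_0-Y).
\end{aligned} \tag{6}
$$

**Lemma II.2** ([12], [19]). For every $K>0$ there are gains $\lambda_j>0$ with the following property. If $\|Y^{(r)}\|\le K$, then $z_j=Y^{(j)}$ for all $j<r$ after a finite time. This time is bounded uniformly in $Y$ on bounded sets of initial errors.

**Lemma II.3.** There is $c_*\ge1$, depending only on $r$, such that on any interval of length $h$,
$$
\sup\|X^{(j)}\|\le c_*\big(h^{-j}\sup\|X\|+h^{r-j}\operatorname{ess\,sup}\|X^{(r)}\|\big),\qquad 1\le j<r .
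$$

This is the classical interpolation inequality. For scalar $X$ and $h=1$, it follows by subtracting the Taylor polynomial and using the equivalence of norms on polynomials of degree less than $r$. Scaling and projection give the general case.

## III. Speed Bounds from Position Measurements

We drop the agent index. Let $\mathbf q=(q,\dot q,\dots,q^{(r-1)})$ and define the *speed*
$$
\omega=\max_{1\le j<r}\|q^{(j)}\|^{1/j}.
$$
The controller will be designed for all systems
$$
q^{(r)}=B(t,\mathbf q)u+f(t,\mathbf q) \tag{7}
$$
in which $B$ and $f$ are measurable in $t$, continuous in $\mathbf q$, and satisfy, for all $v\in\mathbb R^m$,
$$
v^TBv\ge\frac{\|v\|^2}{\bar\kappa(\|q\|)},\qquad \|B\|\le\bar\kappa(\|q\|),\qquad \|f\|\le\bar\kappa(\|q\|)(1+\omega^r). \tag{8}
$$
Only $\bar\kappa$ is known. It is a nondecreasing function with positive integer values.

**Lemma III.1.** Under Assumption II.2, the system (1), (3) takes the form (7), (8) in the coordinates $\mathbf q$. One can choose $\bar\kappa=\lceil c\beta_i^2\rceil$, with $c$ depending only on $m$ and $r$.

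*Proof:* For $r=2$, take $B=M^{-1}$ and $f=M^{-1}(d-C\dot q-G)$. For $r\ge3$, differentiation of (1) gives
$$
Mq^{(j+2)}+R_j=\tau^{(j)}+d^{(j)},\qquad 0\le j\le r-2,
$$
where $R_0=C\dot q+G$ and $R_{j+1}=\dot Mq^{(j+2)}+\dot R_j$. By induction, each entry of $R_j$ is a sum of terms whose number is bounded in terms of $m$ and $r$. Each term is a partial derivative of order at most $j$ of an entry of $M$, $C_l$ or $G$, multiplied by a possibly empty product of entries of $q^{(j_1)},\dots,q^{(j_k)}$. The orders $j_1,\dots,j_k$ lie between $1$ and $j+1$, and their sum is at most $j+2$.

The identities with $j\le r-3$ define an invertible triangular change of coordinates from $(q,\dot q,\tau,\dots,\tau^{(r-3)})$ to $\mathbf q$. Every term of $R_{r-2}$ is bounded by $\beta(1+\omega^r)$. Hence we may take $B=M^{-1}$ and $f=M^{-1}(d^{(r-2)}-R_{r-2})$. $\Box$

The next lemma is the basis of the design. It says that a motion confined to a tube can increase its speed only by a fixed factor. Moreover, a motion that has stayed in the tube for one unit of time has a known speed bound, however fast it started.

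**Lemma III.2.** For all $K,\bar X\ge1$ there are $\mu_0>0$ and $\gamma\ge1$ with the following property. Let $X:[0,s_1]\to\mathbb R^m$ and $\Omega=\max_{1\le j<r}\|X^{(j)}\|^{1/j}$, and suppose that
$$
\|X\|\le\bar X,\qquad \|X^{(r)}\|\le K+\mu_0\Omega^r .
$$
Then

(a) $\Omega(s)\le\gamma\max\{1,\Omega(0)\}$ for $0\le s\le s_1$;

(b) $\Omega(s)\le\gamma$ for $1\le s\le s_1$.

*Proof:* Put
$$
h_0=4^rc_*\bar X,\qquad \mu_0=\frac1{2c_*(4h_0)^r},\qquad \gamma=\max\{4h_0,(K/\mu_0)^{1/r}\}.
$$
Suppose that $L\ge\gamma$ and that $\Omega\le L$ on a subinterval $I$ of length $h_0/L$. Then $\|X^{(r)}\|\le2\mu_0L^r$ on $I$, and Lemma II.3 gives
$$
\|X^{(j)}\|\le c_*\big(\bar Xh_0^{-j}+2\mu_0h_0^{r-j}\big)L^j\le2\cdot4^{-r}L^j\le(L/4)^j
$$
for $1\le j<r$. Thus
$$
\Omega\le L/4\quad\text{on } I. \tag{9}
$$

(a) Let $L=\max_{[0,s_1]}\Omega$ and suppose that $L>\gamma\max\{1,\Omega(0)\}$. If $s_1\ge h_0/L$, apply (9) to an interval containing a maximizer to obtain a contradiction. If $s_1<h_0/L$, then $\Omega(0)\le L/4$ and $\Omega(0)s_1\le1/4$. Taylor's formula gives
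$$
\|X^{(j)}(s)\|\le\Omega(0)^je^{\Omega(0)s}+2\mu_0L^rs^{r-j}\le\Big(\frac{e^{1/4}}4+4^{-r}\Big)L^j<L^j
$$
for all $s\le s_1$ and $1\le j<r$. This contradicts the definition of $L$.

(b) Suppose that $s\ge1$ and $\Omega(s)>\gamma$. Let $\hat s$ maximize $t\,\Omega(t)$ over $t\in[0,s]$. Then $\Omega(\hat s)>\gamma$ and $\hat s\,\Omega(\hat s)>\gamma\geq h_0$. With $L=2\Omega(\hat s)$, we have $\Omega\le L$ on $[\hat s/2,\hat s]$, and this interval is longer than $h_0/L$. Hence (9) gives $\Omega(\hat s)\le\Omega(\hat s)/2$, a contradiction. $\Box$

**Remark III.1.** Part (a) is a higher-order form of the Bernstein–Nagumo bounds for boundary value problems [23]. The choice of $\hat s$ in (b) is the doubling device used for universal estimates in partial differential equations [24].

## IV. Robust Controller Design

We first construct a local loop for bounded uncertainty. Write a chain of $r$ integrators as $\mathbf X'=A_0\mathbf X+B_0X^{(r)}$, where $\mathbf X=(X_0,\dots,X_{r-1})$ and $X_j=X^{(j)}\in\mathbb R^m$. Let $\Lambda=\operatorname{diag}(r,r-1,\dots,1)\otimes I_m$ and $\Phi(t)=e^{-A_0t}B_0B_0^Te^{-A_0^Tt}$. Define the positive definite matrices
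$$
W=\int_0^1(1-t)\Phi(t)\,dt,\quad W_1=\int_0^1\Phi(t)\,dt,\quad P=W^{-1},\quad Q=PW_1P .
$$
Integration by parts gives $A_0W+WA_0^T=B_0B_0^T-W_1$. For $0\le i,j<r$, block $(i,j)$ of $\Phi$ is a multiple of $t^l$ with $l=2r-2-i-j$. Since $(l+2)\int_0^1(1-t)t^ldt=\int_0^1t^ldt$, we also have $\Lambda W+W\Lambda=W_1$. Therefore
$$
PA_0+A_0^TP=PB_0B_0^TP-Q,\qquad P\Lambda+\Lambda P=Q . \tag{10}
$$

For $\mathbf X\ne0$, let $V(\mathbf X)>0$ solve $\xi^TP\xi=1$, where $\xi=V^{-\Lambda}\mathbf X$. By (10), the left side has a negative derivative in $V$ and decreases from $\infty$ to $0$. So $V$ is well defined and smooth away from zero. With $V(0)=0$, it is continuous and proper. Put
$$
\sigma(\mathbf X)=B_0^TP\xi,\qquad \sigma(0)=0,\qquad \bar\sigma=\|B_0^TP^{1/2}\|,
$$
so that $\|\sigma\|\le\bar\sigma$. The size of a pair $(\mathbf X,z)$ is measured by
$$
\rho=\max_{0\le j<r}\max\{\|X_j\|,\|z_j\|\}^{1/(r-j)} .
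$$

**Lemma IV.1.** Let $K\ge\bar\sigma$, and take the gains of (6) from Lemma II.2. There is $\alpha\ge1$ such that every solution of
$$
\|X^{(r)}\|\le K,\qquad \sigma(z)^TX^{(r)}\le-\bar\sigma\|\sigma(z)\|,\qquad z'\in\mathcal D(z,X+\bar w) \tag{11}
$$
on an interval $[0,s_1]$, with noise $\|\bar w\|\le\bar\nu$, satisfies
$$
\rho(s)\le\alpha\max\{\rho(0),\bar\nu^{1/r}\}\ \text{ for all } s,\qquad \rho(s)\le\alpha\bar\nu^{1/r}\ \text{ for } s\ge\alpha\rho(0).
$$

*Proof:* First let $\bar w=0$ and $\rho(0)\le1$. By Lemma II.2, $z=\mathbf X$ after a uniformly bounded time, during which $\mathbf X$ stays uniformly bounded. From then on, while $\mathbf X\neq0$, we have $V\xi'=A_0\xi+B_0X^{(r)}-V'\Lambda\xi$. Combining $\xi^TP\xi'=0$ with (10) and (11) gives
$$
(V'+1)\,\xi^TQ\xi=\|\sigma\|^2+2\sigma^TX^{(r)}\le0 .
$$
Thus $V'\le-1$, and all these solutions vanish from a common time $s_*>0$ on.

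The system (11) is a differential inclusion with at most linear growth. Its right side has nonempty compact convex values and is upper semicontinuous in $(\mathbf X,z,\bar w)$. By the growth bound, there is $\alpha_1\geq1$ such that $\rho\le\alpha_1$ up to time $s_*$ whenever $\rho(0)\le1$ and $\bar\nu\le1$. There is also $\nu_*\in(0,1]$ such that $\rho(0)\le1$ and $\bar\nu\le\nu_*$ imply $\rho(s_*)\le1/2$. Otherwise, the Arzelà–Ascoli theorem and the closure theorem for inclusions [25, §7] would give a noise-free solution with $\rho(0)\le1$ and $\rho(s_*)\ge1/2$.

For $R>0$, (11) is invariant when $X_j(s)$, $z_j(s)$, $\bar w(s)$ are replaced by $R^{j-r}X_j(Rs)$, $R^{j-r}z_j(Rs)$, $R^{-r}\bar w(Rs)$. Suppose that $\rho\le R$ at some instant and that $R\ge R_*:=(\bar\nu/\nu_*)^{1/r}$. Then $\rho\le\alpha_1R$ during the next $s_*R$ units of time, and $\rho\le R/2$ at their end.

For $\bar\nu>0$, apply this successively with $R=\max\{2^{-k}\rho(0),R_*\}$, $k=0,1,\dots$. The steps with $R>R_*$ take at most $2s_*\rho(0)$ in total. Both claims follow with $\alpha=\max\{2s_*,\alpha_1\nu_*^{-1/r}\}$. The case $\bar\nu=0$ follows by letting $\bar\nu\downarrow0$. $\Box$

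For each positive integer $\kappa$, select the following parameters in order.

1. Set $U=\kappa(1+\bar\sigma)$ and $K=\kappa U+1$. Take $\lambda_j$ and $\alpha$ from Lemma IV.1, and set $\Delta=\alpha^r+2$.
2. Take $\mu_0$ and $\gamma$ from Lemma III.2, with $\bar X=\Delta+1$.
3. By linear growth, the states reached by (6) at time 1 from $z=0$, with $\|Y\|\le\Delta$, form a bounded set. Let $\rho_1$ bound $\rho$ for all $z$ in this set and all $\mathbf X$ with $\|X_0\|\le\Delta+1$ and $\Omega\le\gamma$. Set $\Theta=1+\alpha\rho_1$.
4. Choose $\epsilon>0$ so small that
$$
\epsilon\max\{\Theta,\Delta+1\}\le1,\qquad \mu:=2^r\kappa\,\epsilon^{1/(r-1)}\le\min\Big\{\mu_0,\frac1{1+\gamma^r}\Big\}. \tag{12}
$$
5. Set $\nu_0=\epsilon\,\alpha^{-r}(\epsilon/8)^{r^2}$.

The controller has two inputs. One is the measured position $\hat q=q+w$, where the noise $w$ is continuous and $\|w\|\le\nu$. The other is an estimate $\eta(t)$ of the leader's state. We work under the condition
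$$
\nu=0,\qquad\text{or}\qquad \bar\kappa\text{ is constant and }\nu\le\nu_0 . \tag{13}
$$

Let $T_2>0$ be arbitrary and put $T_0=T_2/9$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals 1 near zero and vanishes on $[1,\infty)$. A pair $(\zeta,p)\in\mathbb R^n\times\mathbb R^m$ defines the *plan*
$$
q_d(\theta)=Ee^{S\theta}\zeta+\psi(\theta/T_0)\,p,\qquad 0\le\theta\le2T_0,
$$
and the two numbers
$$
\kappa=\bar\kappa\big(1+\max_\theta\|q_d(\theta)\|\big),\qquad \underline\ell=1+\frac1{T_0}+4\max_{1\le j\le r}\max_\theta\|q_d^{(j)}(\theta)\|^{1/j}. \tag{14}
$$
The parameters in use are always those associated with this $\kappa$.

The controller state consists of $(\zeta,p)$, a gain $\ell\ge\underline\ell$, timers $\theta\in[0,2T_0]$ and $s\in[0,\Theta]$, and $z\in\mathbb R^{rm}$. Any initial state in this set is allowed. Between events, $\zeta$, $p$ and $\ell$ are constant, and
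$$
\begin{gathered}
\dot\theta=1,\qquad \dot s=\frac\ell\epsilon,\qquad \dot z\in\frac\ell\epsilon\,\mathcal D(z,Y),\qquad Y=\frac{\hat q-q_d(\theta)}\epsilon,\\
u\in-U\ell^r\epsilon^{1-r}\operatorname{unit}(\sigma(z)).
\end{gathered} \tag{15}
$$
To *replan* means to set $\zeta^+=\eta$, $p^+=\hat q-E\eta$ and $\theta^+=0$. There are two kinds of events.

- **Alarm.** If $\|Y\|\ge\Delta$, replan and set $\ell^+=\max\{8\gamma\ell/\epsilon,\ \underline\ell^+\}$.
- **Timeout.** If there is no alarm, and $s=\Theta$ or $\theta=2T_0$, replan if $\theta\ge T_0$ and keep the plan otherwise. In both cases set $\ell^+=\max\{\ell/2,\ \underline\ell^+\}$.

Every event also sets $s^+=0$ and $z^+=0$. In these rules, $\gamma$ and $\epsilon$ are the values before the event, and $\underline\ell^+$ is computed from the plan after it.

The events divide time into *windows*. The first window starts at $t=0$ and may have zero length. All later windows are called *regular*. They start with $s=0$, $z=0$, $\theta<T_0$ and $\|Y\|<\Delta$, so they have positive length. Within a window, let $y=q-q_d$ and regard $X=y/\epsilon$ as a function of $s$. Then
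$$
X_j=\epsilon^{j-1}\ell^{-j}y^{(j)},\qquad Y=X+\bar w,\qquad \bar w=w/\epsilon,\qquad \bar\nu=\nu/\epsilon\le1, \tag{16}
$$
where $y^{(j)}$ is a derivative with respect to $t$.

**Lemma IV.2.** Consider (7), (8) with the above controller, under (13).

(a) The solution exists until the end of each window, and the window lasts at most $1/\ell<T_0$. If $\omega_0$ is the speed at its start, then $\omega\le(\gamma/\epsilon)(\omega_0+2\ell)$ throughout.

(b) If a window starts with $\rho=\rho_0\le1$, then $\rho\le\alpha\max\{\rho_0,\bar\nu^{1/r}\}$ throughout, and it ends with a timeout.

(c) If a regular window ends with a timeout, then at its end, whatever the speed at its start,
$$
\rho\le\alpha\bar\nu^{1/r}\le1,\qquad \omega\le3\ell/8 .
$$

*Proof:* An alarm at $t=0$ makes (a) trivial for the first window, and it is impossible if $\rho_0\le1$. We may therefore assume $\|Y\|\le\Delta$ throughout the window. Then $\|X\|\le\Delta+1$, so $\|y\|\le1$ by (12). Hence (8) holds with the constant $\kappa$ of (14).

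Since $\|q_d^{(j)}\|\le(\ell/4)^j$ for $1\le j\le r$ and $\epsilon\le1$, (16) gives
$$
\Omega\le\frac\omega\ell+\frac14,\qquad \frac\omega\ell\le\frac14+\epsilon^{-1+1/(r-1)}\,\Omega . \tag{17}
$$
In the time $s$, the plant becomes
$$
X^{(r)}\in-UB\operatorname{unit}(\sigma(z))+\bar f,\qquad \bar f=\epsilon^{r-1}\ell^{-r}\big(f-q_d^{(r)}\big).
$$
By (8), (17) and $\ell\ge1$,
$$
\|\bar f\|\le3\kappa\epsilon^{r-1}+2^r\kappa\,\epsilon^{1/(r-1)}\Omega^r\le\mu(1+\Omega^r). \tag{18}
$$
Together with (12), this has two consequences. First, $\|X^{(r)}\|\le K+\mu_0\Omega^r$, so Lemma III.2 applies. Second, $\|\bar f\|\le1$ wherever $\Omega\le\gamma$. At such times $\|X^{(r)}\|\le K$ and
$$
\sigma(z)^TX^{(r)}\le-(U/\kappa-1)\|\sigma(z)\|=-\bar\sigma\|\sigma(z)\|,
$$
so (11) holds.

(a) Lemma III.2(a) and (17) give $\Omega\le\gamma(1+\omega_0/\ell)$, and then the stated bound on $\omega$. Thus $\mathbf q$ is bounded in the window, and so is $z$ by linear growth. The closed-loop right side is locally bounded, measurable in time and upper semicontinuous in the state, with compact convex values. The solution therefore continues until an event. This occurs within $\epsilon\Theta/\ell\le1/\ell$.

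(b) Here $\Omega\le1$ at the start, so $\Omega\le\gamma$ throughout by Lemma III.2(a). Lemma IV.1 gives the bound on $\rho$. Consequently $\|Y\|\le\alpha^r+1<\Delta$, and there is no alarm.

(c) A regular window starts with $\theta<T_0$ and is shorter than $T_0$. Its timeout therefore occurs at $s=\Theta$. By Lemma III.2(b), $\Omega\le\gamma$ on $[1,\Theta]$. So (11) holds there, and $\rho(1)\le\rho_1$. Lemma IV.1 and (13) yield
$$
\rho(\Theta)\le\alpha\bar\nu^{1/r}\le(\epsilon/8)^r .
$$
By (16), $\|y^{(j)}\|\le\ell^j\epsilon^{1-j}(\epsilon/8)^r\le(\ell/8)^j$ for $1\le j<r$. Hence $\omega\le\ell/8+\ell/4$. $\Box$

**Remark IV.1.** The gain $\ell$ does not appear in (18), because the exponent in (8) is exactly $r$. For this reason a single tube radius $\Delta\epsilon$ serves at all speeds.

**Theorem IV.1.** Let $r\ge2$, $m\geq1$ and $T_2>0$. Consider any system (7), (8) with the above controller, under (13). Let $\eta:[0,\infty)\to\mathbb R^n$ be any signal that coincides with a solution $\eta_0$ of (2) for $t\ge T_1$. Put $T^*=T_1+T_2$. For every initial state, every solution exists on $[0,\infty)$, with finitely many alarms in total and finitely many events on bounded intervals. Moreover:

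(i) If $\nu=0$, then the vector
$$
x=\big(q-q_0,\ \dots,\ q^{(r-1)}-q_0^{(r-1)},\ e^{S\theta}\zeta-\eta_0,\ p,\ z\big)
$$
vanishes for all $t\ge T^*$.

(ii) If $\nu=0$, then $\sup_{t\geq0}\|x(t)\|\to0$ as $\|x(0)\|+\sup_{t\geq0}\|\eta(t)-\eta_0(t)\|\to0$. This holds uniformly for $\eta_0(0)$ and $\ell(0)$ in bounded sets.

(iii) If $\bar\kappa$ is constant, then $\|q-q_0\|\le c\nu$ for $t\ge T^*$, where $c$ depends only on $m$, $r$ and $\bar\kappa$. If also $\|\eta_0(t)\|\le\bar\eta$ for all $t$, then
$$
\ell\le\ell_*,\qquad \|q^{(j)}-q_0^{(j)}\|\le c'\nu^{1-j/r},\qquad 0\le j<r,\quad t\ge T^*,
$$
where $\ell_*$ and $c'$ depend only on the design data and $\bar\eta$.

*Proof:* By (17), a regular window starts with $\rho\le1$ whenever it starts with
$$
\|X\|\le1,\qquad \omega\le3\ell/4 . \tag{19}
$$
The first condition holds after any replanning, because then $X=-\bar w$. Note also that $\mathbf q$, and hence $\omega$, is continuous across events.

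*Step 1: some regular window ends with a timeout by time $3T_0$.* Let $\omega_k$ and $\ell_k$ be the speed and gain at the start of the $k$-th regular window. If this window ends with an alarm, Lemma IV.2(a) and the alarm rule give
$$
\frac{\omega_{k+1}}{\ell_{k+1}}\le\frac18\Big(\frac{\omega_k}{\ell_k}+2\Big).
$$
If all regular windows ended with alarms, we would have $\limsup\omega_k/\ell_k\le2/7$. Some window would then satisfy (19), contradicting Lemma IV.2(b).

Let $t_a$ be the first time at which a regular window ends with a timeout. Each earlier regular window ended with an alarm, which multiplied $\ell$ by at least 8. Including the initial window, we get
$$
t_a\le T_0+T_0\sum_{k\ge0}8^{-k}\le3T_0 .
$$

*Step 2: there are no alarms after $t_a$.* Suppose that a regular window ends with a timeout. By Lemma IV.2(c), the next window starts with $\omega\le3\ell/8\le3\ell^+/4$. It also starts with $\|X\|\le1$, whether or not the plan changes. So (19) holds, and this window ends with a timeout too. The claim follows by induction.

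After $t_a$, replanning times are at least $T_0$ apart. Between them, $\kappa$ is constant and $\ell$ does not increase, so the window length $\epsilon\Theta/\ell$ does not decrease. Events therefore cannot accumulate, and the solution exists for all time.

*Step 3: accuracy.* No plan lasts longer than $2T_0$. Let $t_b$ be the first replanning time not earlier than $\max\{t_a,T_1\}$, and let $t_c$ be the next one. Then $t_c\le T_1+7T_0$, and $e^{S\theta}\zeta=\eta_0$ from $t_b$ on.

Consider an event at or after $t_c$. Just before it, $\rho\le\alpha\bar\nu^{1/r}$ by Lemma IV.2(c). If the event replans, then $\theta\geq T_0$, so the old plan and its derivatives agree with those of $q_0$. Hence
$$
\|p^+\|\le\|y\|+\nu\le(\alpha^r+1)\nu . \tag{20}
$$
Since $\psi$ is constant near zero, the derivatives $y^{(j)}$, $1\le j<r$, do not jump at the event. The value $y$ is either unchanged or replaced by $-w$.

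If $\nu=0$, every window from $t_c$ on thus starts with $\rho=0$ and $p=0$. Lemma IV.2(b) keeps $\rho=0$. Since
$$
q-q_0=y+\psi(\theta/T_0)p,\qquad t\geq t_b, \tag{21}
$$
this proves (i).

If $\bar\kappa$ is constant, then so is $\epsilon$, and $\ell^+\ge\ell/2$. By (16), every window from $t_c$ on starts with $\rho\le2^r\alpha\bar\nu^{1/r}$. It also starts with $\rho\le1$, by Step 2. Lemma IV.2(b) gives $\rho\le2^r\alpha^2\bar\nu^{1/r}$ throughout, that is,
$$
\|y^{(j)}\|\le\ell^j\epsilon^{1-j}(2^r\alpha^2)^{r-j}(\nu/\epsilon)^{1-j/r},\qquad 0\le j<r,\quad t\geq t_c . \tag{22}
$$
With $j=0$, (20)–(22) prove the first claim of (iii).

Now let $\|\eta_0\|\le\bar\eta$. From $t_c$ on, we have $\|\zeta\|\le\bar\eta$ and $\|p\|\le1$. So $\underline\ell\le\ell_*$ for a constant $\ell_*>1/T_0$ that depends only on the design data and $\bar\eta$. Once $\ell\le\ell_*$, this remains true. The windows with $\ell>\ell_*$ form an initial run in which each gain is half the preceding one. Their total duration is at most $2/\ell_*<2T_0$. Hence $\ell\le\ell_*$ for $t\ge T_1+9T_0=T^*$, and (20)–(22) give the rest of (iii).

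*Step 4: stability.* Let $\nu=0$, and fix bounds on $\|\eta_0(0)\|$ and $\ell(0)$. By (i), it suffices to consider $[0,T^*]$. As long as $\|x\|\le1$ and no alarm has occurred, $\zeta$, $p$ and $\ell$ are uniformly bounded, and $\kappa$ ranges over a fixed finite set. Regular windows then have lengths bounded below. Their number is therefore at most a constant $J$ that is independent of the solution.

We have $y=(q-q_0)-E(e^{S\theta}\zeta-\eta_0)-\psi p$. By (16), $x$ and $(\mathbf X,z,p,e^{S\theta}\zeta-\eta_0)$ are thus related in both directions by uniformly bounded linear maps. Within a window, $p$ is constant and $e^{S\theta}\zeta-\eta_0$ solves the linear equation in (2). If $x$ is small at the start, Lemma IV.2(b) excludes an alarm and shows that $\rho$ grows by at most the factor $\alpha$. At a timeout, $\|x^+\|$ is bounded by a constant times $\|x\|+\|\eta-\eta_0\|$.

Each window and each event therefore obeys a uniform bound that tends to zero with its data. Composing at most $J+1$ such bounds shows that, for small data, $\|x\|$ stays below 1 and no alarm occurs. The same composition gives (ii). $\Box$

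We can now return to the network.

**Theorem IV.2.** Let $r\ge2$ and $T_2>0$. Under Assumptions II.1 and II.2, the problem of fixed-time synchronization by position feedback is solved by the observer (5), the integrators (3), and one copy of the above controller per agent with $\eta=\eta_i$. Property (4) holds with $T^*=T_1+T_2$, which can be made arbitrarily small. For $r\ge3$, every torque is of class $C^{r-3}$ on $[0,\infty)$. If $\beta_i$ is constant and agent $i$ measures its position with continuous noise bounded by $\nu\le\nu_0$, its errors satisfy Theorem IV.1(iii).

*Proof:* The observer evolves independently of the plants. By Lemma II.1, $\eta_i=\eta_0$ for $t\ge T_1$, and $\sup_t\|\eta_i-\eta_0\|$ tends to zero with the initial observer errors. By Lemma III.1, Theorem IV.1 applies to each agent. This gives (4), stability and the noise bounds. Since events do not accumulate, $u_i$ is bounded on bounded intervals, and (3) gives the regularity of $\tau_i$. $\Box$

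Theorem IV.1 imposes nothing on $\eta$ before $T_1$. This allows the positions themselves to carry the information that (5) transmits. The algebraic step in the next proof is the finite-time consensus idea of [26].

**Corollary IV.1.** Let Assumptions II.1 and II.2 hold, and let $(S,E)$ be observable. Suppose that the followers share a clock and know the characteristic polynomial of $H$. Suppose also that agent $i$ receives no messages and measures, without noise, only $q_i$ and $\sum_{j=0}^Na_{ij}(q_i-q_j)$. Then for every $T>0$ there are controllers, with the torque regularity of Theorem IV.2, that give $q_i(t)=q_0(t)$ for $t\ge T$ from all initial states of the plants and the leader.

*Proof:* Take $T_2=T/(2N+1)$ and $\chi_i^0=0$. For $l=0,\dots,N-1$, agent $i$ feeds $\eta(t)=e^{St}\chi_i^l$ to its controller on $[2lT_2,(2l+2)T_2)$. By causality and Theorem IV.1, $q_i=Ee^{St}\chi_i^l$ on the second half of this interval. There, its relative measurement equals $Ee^{St}\delta_i^l$, where
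$$
\delta_i^l=\sum_{j=1}^Nh_{ij}\big(\chi_j^l-\eta_0(0)\big).
$$
The agent recovers $\delta_i^l$ by inverting the observability Gramian of that half interval, and sets $\chi_i^{l+1}=\chi_i^l-\delta_i^l$.

Each round multiplies the stacked errors $\chi_i^l-\eta_0(0)$ by $(I_N-H)\otimes I_n$. Let $\sum_{l=0}^N\pi_l\lambda^l$ be the characteristic polynomial of $I_N-H$. Then $\sum_l\pi_l=\det H\ne0$, and the Cayley–Hamilton theorem gives
$$
\eta_0(0)=\frac1{\det H}\sum_{l=0}^N\pi_l\chi_i^l .
$$
From time $2NT_2$ on, each agent can therefore use $\eta=\eta_0$. One more application of Theorem IV.1 completes the proof. $\Box$

## V. Limits of Position Feedback

We first show that the growth in (8) cannot be increased. A position feedback, started from a fixed internal state, assigns inputs causally to continuous measurements. Call it *locally bounded on $[0,T]$* if there are $\delta,\bar u>0$ such that every measurement with $\|q\|\le\delta$ on $[0,T]$ produces a measurable input on $[0,T]$ with $\|u\|\le\bar u$. This allows memory, time variation and resets. It excludes ideal differentiation of the measurement.

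**Theorem V.1.** Let $m\ge2$, $r\ge2$ and $T>0$, and let $\varphi:[0,\infty)\to(0,\infty)$ be continuous. Consider all systems $q^{(r)}=u+f(t,\mathbf q)$ of the form (7) with $\|f\|\le\varphi(\omega)$. A single position feedback, locally bounded on $[0,T]$, can bring every solution of every such system to zero by time $T$ if and only if
$$
\sup_{\omega\ge0}\frac{\varphi(\omega)}{1+\omega^r}<\infty . \tag{23}
$$

*Proof:* If (23) holds, then (8) holds with constant $\bar\kappa$. Apply Theorem IV.1 with $\eta=\eta_0=0$, $T_1=0$ and $T_2=T$, starting from $\zeta=0$ and $p=0$. If the measurement is bounded by $\epsilon$, then so are $p$ and $q_d$. Hence $\|Y\|\le2<\Delta$, no alarm occurs, and $\ell$ and $u$ are uniformly bounded. The feedback is thus locally bounded.

Suppose now that (23) fails, and consider a feedback with constants $\delta\le1$ and $\bar u$. Choose $\omega_*$ with $\varphi(\omega_*)\ge\delta^{-1/(r-1)}\omega_*^r+\bar u$. Put $\lambda=\delta^{-1/(r-1)}\omega_*$ and
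$$
q_*(t)=\delta\,(\cos\lambda t,\ \sin\lambda t,\ 0,\dots,0)^T .
$$
This motion has constant speed $\omega_*$, and $\|q_*^{(r)}\|=\delta^{-1/(r-1)}\omega_*^r$. Let $u_*$ be a response of the feedback to $q_*$ on $[0,T]$. Define
$$
f(t,\mathbf q)=\big(q_*^{(r)}(t)-u_*(t)\big)\min\{1,\varphi(\omega)/\varphi(\omega_*)\}
$$
for $t\le T$, and $f=0$ afterwards. Then $\|f\|\le\varphi(\omega)$, and $(q_*,u_*)$ is a closed-loop solution with $q_*(T)\ne0$. $\Box$

The next result explains why the controller has resets. Its proof follows the unboundedness observability argument of [16], here applied to a force that is only quadratic.

**Proposition V.1.** Let $m=2$ and $c>0$, and let $\mathcal J$ be the rotation by $\pi/2$. Consider (1) with $M=I_2$, $G=d=0$ and $C(q,v)=-c\|v\|(I_2+\mathcal J)$. Let $\dot\xi\in F_1(t,\xi,q)$, $\tau\in F_2(t,\xi,q)$ be a finite-dimensional controller whose right sides are bounded on bounded sets. For every $\xi(0)$, there is an initial state of the plant from which no solution exists for all time.

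*Proof:* Let $q(0)=0$. There are $t_0\in(0,1]$ and $\bar u>0$ such that $\|\tau\|\le\bar u$ for $t\le t_0$, as long as $\|q\|\le4/c$. With $v=\dot q$ and $e=v/\|v\|$,
$$
\frac d{dt}\|v\|\ge c\|v\|^2-\|\tau\|,\qquad \dot e=c\mathcal Jv+\frac{(I_2-ee^T)\tau}{\|v\|}.
$$
Choose $\|v(0)\|>\max\{\bar u,\sqrt{2\bar u/c},\,2/(ct_0)\}$. While $t\le t_0$ and $\|q\|\le4/c$, the first relation gives $\frac d{dt}\|v\|\ge c\|v\|^2/2$. Integration of the second then gives $c\|q\|\le2+t_0\le3$, so $q$ cannot leave this ball. The differential inequality for $\|v\|$ therefore persists, and the solution cannot continue beyond time $2/(c\|v(0)\|)<t_0$. $\Box$

**Remark V.1.** This plant satisfies the bounds of [1], but $\dot M-2C$ is not skew-symmetric. The proposition does not decide whether resets can be avoided when skew-symmetry is assumed in addition.

## VI. An Example

Consider the six two-link manipulators of [1, Section V], with their directed graph and harmonic leader. The entries of $M_i$ and $G_i$ are trigonometric polynomials in $q_i$. The entries of $C_i\dot q_i$ are quadratic forms in $\dot q_i$ with trigonometric coefficients. Given the inertia bounds used there and bounded parameter ranges, Assumption II.2 holds with constant $\beta_i$ for every $r$.

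With $r=3$, Theorem IV.2 synchronizes the six arms by any assigned time, using locally Lipschitz torques and no velocity measurement. From that time on,
$$
\tau_i=M_i(q_0)\ddot q_0+C_i(q_0,\dot q_0)\dot q_0+G_i(q_0)
$$
holds pointwise, although the controller knows none of the three terms. Under encoder noise bounded by $\nu\le\nu_0$, the position and velocity errors after the same deadline are $O(\nu)$ and $O(\nu^{2/3})$. The constants do not depend on the initial states of the followers.

Any of the arms may be replaced by a revolute–prismatic one, with
$$
M=\begin{bmatrix}m_1+m_2q_2^2&0\\0&m_2\end{bmatrix},\quad C=m_2q_2\begin{bmatrix}\dot q_2&\dot q_1\\-\dot q_1&0\end{bmatrix},\quad G=m_2g\begin{bmatrix}q_2\cos q_1\\ \sin q_1\end{bmatrix},
$$
where $q_1,q_2$ now denote its joint coordinates and $m_1,m_2$ lie in a known compact subset of $(0,\infty)$. This arm violates the constant bounds of [1]. It satisfies Assumption II.2 with $\beta(R)$ proportional to $1+R^2$, so the noise-free conclusions still hold.

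## VII. Conclusion

Under known model bounds, global fixed-time synchronization of uncertain Euler-Lagrange agents does not require velocity measurements. With bounds on derivatives of the model, it does not require discontinuous torque either. The underlying hybrid design works for every relative degree $r\geq2$, and for two or more outputs it reaches the largest growth that locally bounded position feedback can tolerate. The design constants rely on a compactness argument and have not been optimized, so the guaranteed noise level $\nu_0$ is conservative. Practical tuning, and a design without resets for passive models, remain to be studied.
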